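\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}
\newcommand{\reals}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Fi}{\mathcal I}
\newcommand{\Nt}{\mathsf N}
\newcommand{\gm}{\mathbin{\#}}

\title{Elementary Symmetric Polynomials, Monotone Maps,\\ and the Partial Volumes of Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a change-of-variables inequality for all intrinsic volumes. It holds for nonlinear monotone maps, with elementary symmetric polynomials (ESPs) of the derivative in place of the Jacobian determinant. Three consequences follow. First, no intrinsic volume can grow when a firmly nonexpansive map sends one convex body onto another. Second, ESPs give a Cram\'er--Rao bound on the $\ell$-th intrinsic volume of a confidence region, also in nonlinear and adaptive experiments. For linear regression, we determine the $\ell$-th root of the minimax size up to a factor $1+O(\ell^{-1/2})$, uniformly in the design and the dimension. Third, the implicitly defined objective in the dual of Mariet and Sra's ESP-design measures this minimax size, and lies within an additive $1$ of an explicit expression.
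\end{abstract}

\section{Introduction}

In optimal experimental design one selects a collection $S$ of $k$ measurements
\[
y_i=x_i^\top\theta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1)\ \text{independent},
\]
from candidates $x_1,\dots,x_n$ that span $\reals^m$, in order to locate $\theta$. A design is scored through its information matrix $M_S=\sum_{i\in S}x_ix_i^\top$. Mariet and Sra~\cite{MS} proposed the score $E_\ell(M_S^{-1})$, the $\ell$-th elementary symmetric polynomial (ESP) of the eigenvalues of the covariance. This \emph{ESP-design} runs from A-optimality at $\ell=1$ to D-optimality at $\ell=m$. Their motivation was that ESPs describe ``partial volumes'' of the confidence ellipsoid. They also derived a dual problem, whose objective they could identify only for $\ell=1$ and $\ell=m$. Later work on these criteria has centered on approximation algorithms~\cite{NST,LWZ}.

We return to the geometric question. The canonical $\ell$-dimensional size of a convex set is its \emph{intrinsic volume} $V_\ell$, a normalized mean volume of its $\ell$-dimensional shadows. How small can an experiment make $V_\ell$ of a confidence region, and do ESPs govern the answer?

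For $\ell=m$ there is a classical theory. It includes bounds on the volume of confidence sets~\cite{Pratt} and the determinantal information inequalities of Stam and Efroimovich~\cite{Stam,Efr,ALPC}, which refine the van Trees inequality~\cite{GL}. Such inequalities can be proved by mass transport~\cite{McCann97,Barthe,CE}, starting from the fact that a monotone map $\Psi:K\to L$ satisfies
\begin{equation}\label{eq:classical}
\int_K\det\nabla\Psi\le \vol(L).
\end{equation}
There is an obstacle to extending this to $\ell<m$. A nonlinear map does not act on shadows, and it usually destroys convexity. We show that \eqref{eq:classical} nevertheless has an exact counterpart for every $\ell$.

The closest geometric results are comparison theorems. The Sudakov--Fernique inequality says that $V_1$ decreases under contractions. Paouris and Pivovarov~\cite{PP} proved that every $V_\ell$ decreases under \emph{linear} contractions. Mourtada~\cite{Mourtada} proved that the \emph{sum} $\sum_\ell V_\ell$ decreases under arbitrary contractions between convex bodies. We know of no earlier exact comparison for all the individual $V_\ell$ under nonlinear maps.

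Our proof uses the divergence-free Newton tensors of Reilly~\cite{Reilly}, which Chang and Wang~\cite{CW} combined with transport maps to study curvature integrals. The special case of a single gradient map is closely related to the Cauchy--Kubota formulas for Hessian measures of Colesanti, Ludwig and Mussnig~\cite{CLM}.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item We prove a change-of-variables inequality for $V_\ell$ with the optimal constant (Theorems~\ref{thm:gauss} and~\ref{thm:poly}). It extends the theorem of~\cite{PP} to all firmly nonexpansive maps (Theorem~\ref{thm:firm}).
\item We deduce an information inequality for $V_\ell$ that holds for every distribution with finite Fisher information (Theorem~\ref{thm:info}).
\item We find asymptotically optimal confidence regions in linear regression, together with a matching lower bound that also covers adaptive designs (Theorem~\ref{thm:minimax}). Up to a constant factor, the quantity to minimize is $E_\ell(M_S^{-1/2})^{1/\ell}$.
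\item We give the dual of ESP-design a geometric meaning and sharp explicit bounds (Theorem~\ref{thm:dual}).
\end{itemize}

\section{Preliminaries}

For a square matrix $M$, symmetric or not, $E_\ell(M)$ is the sum of its principal $\ell\times\ell$ minors. Thus $\det(I+sM)=\sum_\ell s^\ell E_\ell(M)$, and $E_\ell(AB)=E_\ell(BA)$ also for rectangular $A,B$. We put $e_\ell(v)=E_\ell(\Diag(v))$. Throughout, $1\le\ell\le m$,
\[
c_\ell\triangleq(2\pi)^{\ell/2},
\]
$g$ is a standard Gaussian vector in $\reals^m$, $\mathbb B$ is the unit ball, and $\kappa_\ell$ is the volume of the unit ball of $\reals^\ell$.

A \emph{convex body} is a compact convex set, and $V_\ell(\emptyset)=0$. Intrinsic volumes are continuous, increase under inclusion, do not increase under orthogonal projection, and do not depend on the ambient space. We use three standard formulas~\cite{Tsirelson,Hadwiger,Schneider}:
\begin{align}
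V_\ell(K)&=\frac{c_\ell}{\ell!\,\kappa_\ell}\,\Ex\vol_\ell(G^\top K),\label{eq:tsi}\\
\sum_{j=0}^m\frac{V_j(K)}{c_j}&=\frac1{c_m}\int_{\reals^m}e^{-\operatorname{dist}(y,K)^2/2}\,dy,\label{eq:wills}\\
V_\ell(K)&=\sum_{\dim F=\ell}\gamma_F\vol_\ell(F)\qquad\text{if $K$ is a polytope}.\label{eq:faces}
\end{align}
Here $G$ is an $m\times\ell$ standard Gaussian matrix and $F$ runs over faces. The external angle $\gamma_F$ is the standard Gaussian measure of the normal cone of $F$ within its linear span.

A map $\Psi$ is \emph{monotone} if $\langle\Psi(x)-\Psi(x'),x-x'\rangle\ge0$ for all $x,x'$ in its domain. A matrix $J$ is monotone if $J+J^\top\succeq0$; derivatives of monotone maps have this property. A finite convex function $h$ has a second-order Taylor expansion almost everywhere, and $\nabla^2h$ denotes the Hessian in that sense. We write $P\gm Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$. The following facts are known.

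\begin{prop}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(i)] On positive definite matrices, $Q\mapsto\log E_\ell(Q^{-1})$ is convex and nonincreasing in L\"owner order \cite[Prop.~2.1, Cor.~3.4]{MS}.
\item[(ii)] The mean $P\gm Q$ is nondecreasing and concave in $P$. It solves $\Gamma P^{-1}\Gamma=Q$, and it is the largest symmetric $\Gamma$ with $\left(\begin{smallmatrix}P&\Gamma\\ \Gamma&Q\end{smallmatrix}\right)\succeq0$ \cite[Ch.~4]{Bhatia}.
\item[(iii)] A monotone map from a subset of $\reals^m$ into a nonempty convex body $L$ extends to a monotone map $\reals^m\to L$ \cite{DF}. A monotone map on an open set is continuous almost everywhere \cite{AA}.
\item[(iv)] If probability measures $\nu,\mu$ have positive densities on $\reals^m$, there is a convex $h$ whose gradient pushes $\nu$ to $\mu$. Both $h$ and its conjugate $h^*$ are finite. For almost every $u$, the point $x=\nabla h(u)$ satisfies $\nabla h^*(x)=u$ and $\nabla^2h^*(x)=(\nabla^2h(u))^{-1}$ \cite{McCann95,McCann97}.
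\end{enumerate}
\end{prop}

\section{Partial volumes under monotone maps}

\subsection{Change of variables}

The most flexible form of our inequality is Gaussian. It concerns a monotone map composed with a convex gradient. Such a composition need not be monotone.

\begin{theorem}\label{thm:gauss}
Let $h:\reals^m\to\reals$ be convex, let $\Psi:U\to\reals^m$ be a $C^1$ monotone map on an open set $U\subseteq\reals^m$, and let $L$ be a convex body. Put $\mathcal A=\{u:\nabla h(u)\in U,\ \Psi(\nabla h(u))\in L\}$. Then
\[
c_\ell\,\Ex\Big[\mathbf 1_{\mathcal A}(g)\,E_\ell\big(\nabla\Psi(\nabla h(g))\,\nabla^2h(g)\big)\Big]\le V_\ell(L).
\]
\end{theorem}

For a face $F$ whose direction space has orthonormal basis matrix $W$, write $J|_F=W^\top JW$. A suitable choice of $h$ yields the counterpart of~\eqref{eq:classical}.

\begin{theorem}\label{thm:poly}
Let $K$ be a polytope, $\Psi$ a $C^1$ monotone map on a neighborhood of $K$, and $L$ a convex body. Then
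\[
\sum_{\dim F=\ell}\gamma_F\int_{F\cap\Psi^{-1}(L)}\det\big(\nabla\Psi(x)|_F\big)\,dx\le V_\ell(L).
\]
\end{theorem}

By \eqref{eq:faces}, equality holds when $\Psi$ is the identity and $L=K$. Monotonicity cannot be omitted: consider $z\mapsto z^2$ on a polygon close to the unit disc, with $\ell=m=2$.

The proof, in Appendix~\ref{app:cov}, deforms the composition to $u\mapsto\Psi(\nabla h(u)+tu)$. After an integration by parts, the time derivative of the Gaussian average is a sum of minors of monotone matrices, and so is nonnegative. As $t\to\infty$ the function $h$ drops out. What remains is an integral of $\ell$-dimensional Jacobians, which \eqref{eq:tsi} bounds.

\subsection{Comparison theorems}

A map $\varphi$ is \emph{firmly nonexpansive} if $|\varphi(y)-\varphi(y')|^2\le\langle\varphi(y)-\varphi(y'),y-y'\rangle$. Examples are proximal maps of convex functions, resolvents of monotone operators, and coordinatewise nondecreasing contractions.

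\begin{theorem}\label{thm:firm}
Let $K,L\subseteq\reals^m$ be convex bodies with $K\subseteq\varphi(L)$ for a firmly nonexpansive map $\varphi$. Then $V_\ell(K)\le V_\ell(L)$ for every $\ell$.
\end{theorem}

By the polar decomposition, this contains the theorem on linear contractions in~\cite{PP}. One cannot replace $K$ by the convex hull of $\varphi(L)$, because projection onto a disc can bend a segment into an arc.

For gradient maps no Lipschitz bound is needed. It suffices to control the ESP-design objective pointwise.

\begin{corr}\label{cor:glm}
Let $\Phi$ be $C^2$ with $\nabla^2\Phi\succ0$ on a convex neighborhood of a convex body $K$. If $\nabla\Phi(K)$ lies in a convex body $L$, then
\[
V_\ell(K)\le V_\ell(L)\,\max_{\theta\in K}E_\ell\big((\nabla^2\Phi(\theta))^{-1}\big).
\]
\end{corr}

In a canonical generalized linear model, $\nabla\Phi$ is the mean of the sufficient statistic and $\nabla^2\Phi$ is the information matrix of the design. The corollary then bounds every convex set of parameters whose mean statistics lie in $L$. Both comparison results are proved in Appendix~\ref{app:comp}.

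\section{Confidence regions and designs}

\subsection{An information inequality}

Let $\mu$ have a density $f$ with $\sqrt f\in H^1(\reals^m)$. Its Fisher information is the positive definite matrix $\Fi=\Ex_\mu[\rho\rho^\top]$, where $\rho=\nabla f/f$. For an auxiliary matrix $R\succ0$ and $0<q\le1$, define
\begin{align*}
D(R)&\triangleq\tfrac12(\tr R-m-\log\det R),\\
\beta_R(q,\Fi)&\triangleq c_\ell\,q\,\exp\Big(-D(R)-\|R-I\|_F\sqrt{\tfrac{1-q}{2q}}\Big)\,E_\ell\big((\Fi\gm R)^{-1}\big).
\end{align*}
This quantity increases with $q$ and decreases with $\Fi$.

\begin{theorem}\label{thm:info}
If $L$ is a convex body with $\mu(L)\ge q$, then $V_\ell(L)\ge q^\ell\beta_R(q,\Fi)$ for every $R\succ0$. In particular, taking $R=I$,
\begin{equation}\label{eq:cr}
V_\ell(L)\ge(2\pi)^{\ell/2}\,q^{\ell+1}\,E_\ell(\Fi^{-1/2}).
\end{equation}
If $\mu$ is Gaussian, then $V_\ell(L)\ge\beta_R(q,\Fi)$.
\end{theorem}

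The matrix $R$ serves to obtain sharp exponential rates. For instance, with $\ell=m$, $q=1$ and $R\to0$, the bound becomes $\vol(L)\ge(2\pi e)^{m/2}\det\Fi^{-1/2}$, which is what Stam's inequality gives.

\begin{corr}\label{cor:vt}
Let a parameter $\theta$ and data $Y$ have any joint law for which the posterior has Fisher information $\Fi_Y$, with $\bar\Fi=\Ex\,\Fi_Y$ finite. Let $\mathcal C(Y)$ be a convex body, measurable in $Y$, with $\Pr[\theta\in\mathcal C(Y)]\ge q$. Then $\Ex V_\ell(\mathcal C(Y))\ge q^\ell\beta_R(q,\bar\Fi)$ for every $R\succ0$. In particular,
\[
\Ex V_\ell(\mathcal C(Y))\ge(2\pi)^{\ell/2}\,q^{\ell+1}\,E_\ell(\bar\Fi^{-1/2}).
\]
\end{corr}

In regular models, $\bar\Fi$ is the information of the prior plus the average information of the experiment, as in the van Trees inequality. The corollary assumes neither linearity nor Gaussian noise. Proofs are in Appendix~\ref{app:info}.

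\subsection{The minimax partial volume in linear regression}

Fix $0<q<1$ and $\ell<m$; the case $\ell=m$ is classical. Experiments may be repeated. A \emph{procedure} returns a convex body $\mathcal C$ with $\Pr_\theta[\theta\in\mathcal C]\ge q$ for all $\theta$, and its \emph{risk} is $\sup_\theta\Ex_\theta V_\ell(\mathcal C)$. Let $\mathcal R(S)$ be the infimal risk for a design $S$ with $M_S\succ0$. Let $\mathcal R^{\rm ad}(k)$ be the infimal risk when $k$ experiments may be chosen sequentially, using past responses and randomization. A \emph{fractional design} is a vector $z\ge0$ with $\sum_iz_i=k$ and $M(z)=\sum_iz_ix_ix_i^\top\succ0$.

The answer involves a water-filling rule. Let $\Sigma\succ0$ have eigenvalues $\sigma_i^2$ and orthonormal eigenvectors $v_i$. There are unique $\lambda>0$ and $p_i\in(0,1)$ with
\begin{equation}\label{eq:water}
\frac{p_i^2}{1-p_i}=\lambda^2\sigma_i^2,\qquad\sum_{i=1}^mp_i=\ell,
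\end{equation}
since each $p_i$ increases continuously from $0$ to $1$ with $\lambda$. Define
\begin{align*}
\Omega_\ell(\Sigma)&\triangleq e^{\ell/2}\lambda^{-\ell}\prod_{i=1}^m(1-p_i)^{-1/2},\\
\mathcal E(\Sigma)&\triangleq\Big\{x:\ \sum_{i=1}^mp_i\frac{\langle x,v_i\rangle^2}{\sigma_i^2}\le\ell+\sqrt{\tfrac{2\ell q}{1-q}}\Big\}.
\end{align*}

\begin{theorem}\label{thm:minimax}
Put $\alpha_-=\frac q{7\sqrt\ell}\exp\big(-\sqrt{\ell(1-q)/(2q)}\big)$ and $\alpha_+=\exp\big(\sqrt{\ell q/(2(1-q))}\big)$.
\begin{enumerate}
\item[(i)] Every design $S$ satisfies
\[
\alpha_-\,c_\ell\,\Omega_\ell(M_S^{-1})\le\mathcal R(S)\le\alpha_+\,c_\ell\,\Omega_\ell(M_S^{-1}).
\]
The upper bound is achieved by $\hat\theta+\mathcal E(M_S^{-1})$, with $\hat\theta$ the least squares estimate.
\item[(ii)] $\mathcal R^{\rm ad}(k)\ge\alpha_-\,c_\ell\,\inf_z\Omega_\ell(M(z)^{-1})$, where $z$ ranges over fractional designs.
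\item[(iii)] For every $\Sigma\succ0$, $\ E_\ell(\Sigma^{1/2})\le\Omega_\ell(\Sigma)\le7\sqrt\ell\,e^{\ell/2}E_\ell(\Sigma^{1/2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. On taking $\ell$-th roots we obtain
\[
\mathcal R(S)^{1/\ell}=e^{O_q(\ell^{-1/2})}\,\sqrt{2\pi}\;\Omega_\ell(M_S^{-1})^{1/\ell}\ \asymp_q\ E_\ell(M_S^{-1/2})^{1/\ell},
\]
with constants independent of $m$, $\ell$ and $S$.

Partial volumes are therefore governed by an ESP of the \emph{square root} of the covariance. The region $\mathcal E$ differs from the usual Wald ellipsoid by the weights $p_i$, which discount directions that are already well estimated. The difference can be large. Suppose that $q=1/2$, that $\ell$ of the $\sigma_i$ equal $1$, and that the others tend to $0$. The Wald ellipsoid has radius of order $\sqrt m$, so its $V_\ell^{1/\ell}$ is of order $\sqrt{m/\ell}$. The optimum is of order $1$.

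\subsection{Computational considerations}

The function $z\mapsto\log E_\ell(M(z)^{-1/2})$ is convex, by Proposition~\ref{prop:known}(i) and operator concavity of the square root. Given a fractional design $z$ and $k\ge m$, the algorithm of Lau, Wang and Zhou~\cite[\S3.1]{LWZ} finds in polynomial time a design of size $k$ with $M_S\succeq\delta^2M(z)$, where $\delta=1-\sqrt{(m-1)/k}$. Lemma~\ref{lem:upper} and the identity $\Omega_\ell(t\Sigma)=t^{\ell/2}\Omega_\ell(\Sigma)$ then give
\[
\mathcal R(S)\le\alpha_+\,c_\ell\,\delta^{-\ell}\,\Omega_\ell(M(z)^{-1}).
\]
Combined with Theorem~\ref{thm:minimax}, this has two consequences. For $k\ge2m$, rounding a solution of the convex program matches $\mathcal R^{\rm ad}(k)^{1/\ell}$ up to a factor that depends only on $q$. When $\ell\to\infty$ and $k/m\to\infty$, adaptivity improves the $\ell$-th root of the best risk by at most a factor $1+o(1)$.

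\section{Further implications}

The dual of ESP-design derived in \cite[\S5]{MS} is
\[
\sup\Big\{\tfrac1\ell\log E_\ell(a(H)):\ H\succ0,\ x_i^\top Hx_i\le1\ \text{for all } i\Big\}.
\]
If $H$ has eigenvalues $\eta_i$, then $a(H)$ has the same eigenvectors, and its eigenvalues $t_i>0$ solve
\begin{equation}\label{eq:aH}
t_i^2\,\partial_ie_\ell(t)=\eta_i\,e_\ell(t),\qquad1\le i\le m.
\end{equation}
For $\ell=m$ this is the minimum volume covering ellipsoid problem. Mariet and Sra asked how to obtain $E_\ell(a(H))$ from $H$ for other $\ell$, and expected the dual to be of geometric interest. Define
\[
\nu_\ell(H)\triangleq\inf\{V_\ell(L):\ L\text{ a convex body},\ \Pr[H^{1/2}g\in L]\ge\tfrac12\}.
\]

\begin{theorem}\label{thm:dual}
For every $H\succ0$ and $1\le\ell\le m$,
\begin{gather}
\frac{\ell!}{\ell^\ell}\,E_\ell(H^{1/2})^2\le E_\ell(a(H))\le E_\ell(H^{1/2})^2,\label{eq:dual1}\\
\frac12\le\frac{\nu_\ell(H)}{c_\ell\,E_\ell(a(H))^{1/2}}\le(2e)^{\ell/2}.\label{eq:dual2}
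\end{gather}
The upper bound in \eqref{eq:dual2} is achieved by the ellipsoid $\{x:x^\top a(H)^{-1}x\le2\ell\}$. Neither constant in \eqref{eq:dual1} can be improved uniformly in $m$.
\end{theorem}

The proof is in Appendix~\ref{app:dual}. By \eqref{eq:dual1}, the dual objective is within $1$ of $\frac2\ell\log E_\ell(H^{1/2})$. By \eqref{eq:dual2}, the matrix $a(H)$ is the shape of a region that holds half of $\mathcal N(0,H)$ and has the least possible $V_\ell^{1/\ell}$, up to a universal factor.

The dual thus seeks a least favorable prior. Among centered Gaussian priors under which every $x_i^\top\theta$ has variance at most one, it picks, up to a universal factor, the one that is hardest to confine in $\ell$-th partial volume.

\section{Conclusion and future work}

ESPs act as Jacobians for intrinsic volumes. This gives exact nonlinear comparison theorems and a Cram\'er--Rao bound for each $V_\ell$. It also identifies the designs and regions that make partial volumes small.

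Three questions remain. We have not determined whether Theorem~\ref{thm:firm} holds for all contractions, as it does for $\ell=1$. We do not know the optimal dependence on $q$ in \eqref{eq:cr}. Finally, Theorem~\ref{thm:dual} approximates $E_\ell(a(H))$ but does not decide whether an exact closed form exists.

\appendix

\section{The change-of-variables inequality}\label{app:cov}

\subsection{Monotone matrices}

Let $\Nt(M)$ be the coefficient of $s^{\ell-1}$ in $\adj(I+sM)$. It is homogeneous of degree $\ell-1$ in $M$. By Jacobi's formula, the derivative of $E_\ell$ at $M$ in the direction $\dot M$ is $\tr(\Nt(M)\dot M)$. For a matrix $W$, let $W_T$ consist of the columns indexed by $T$.

\begin{lemma}\label{lem:matrix}
Let $J$ be a monotone $m\times m$ matrix.
\begin{enumerate}
\item[(i)] $\det(W^\top JW)\ge0$ for every $W$ with $m$ rows. If $J-I$ is monotone and $W^\top W=I$, this determinant is at least $1$.
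\item[(ii)] If $0\preceq P\preceq P'$, then $0\le E_\ell(JP)\le E_\ell(JP')$.
\item[(iii)] If $P=WW^\top$ and $u\in\reals^m$, then
\[
\langle u,\Nt(JP)Ju\rangle=\sum_{|T|=\ell-1}\det\big([u,W_T]^\top J\,[u,W_T]\big)\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $W^\top JW$ is monotone, so its eigenvalues have nonnegative real parts. In the second case of (i) their real parts are at least $1$. Nonreal eigenvalues occur in conjugate pairs, which proves (i). Next,
\[
E_\ell(JWW^\top)=E_\ell(W^\top JW)=\sum_{|T|=\ell}\det(W_T^\top JW_T).
\]
Appending to $W$ the columns of $(P'-P)^{1/2}$ only adds nonnegative terms, which gives (ii). For (iii), append the column $\sqrt\varepsilon\,u$ and differentiate at $\varepsilon=0$.
\end{proof}

\subsection{The smooth case}

For a smooth map $y:\reals^m\to\reals^m$ put $\mathcal J(y)=c_\ell\,\Ex\,E_\ell(\nabla y(g))$. Piola's identity says that $\sum_j\partial_j\adj(I+s\nabla y)_{ji}=0$ for every $i$ and $s$. Hence $\sum_j\partial_j\Nt(\nabla y)_{ji}=0$, and so
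\[
\tr\big(\Nt(\nabla y)\nabla v\big)=\operatorname{div}\big(\Nt(\nabla y)v\big)
\]
for every smooth vector field $v$. Let $y_t$ be a smooth family whose derivatives grow at most polynomially in $u$, locally uniformly in $t$. Gaussian integration by parts gives
\begin{equation}\label{eq:var}
\frac d{dt}\mathcal J(y_t)=c_\ell\,\Ex\big\langle g,\ \Nt(\nabla y_t(g))\,\partial_ty_t(g)\big\rangle.
\end{equation}

In the next two lemmas, $\Psi:\reals^m\to L$ is smooth and monotone, and each of its derivatives is bounded.

\begin{lemma}\label{lem:base}
$\mathcal J(\Psi(\tau\,\cdot))\le V_\ell(L)$ for every $\tau>0$.
\end{lemma}

\begin{proof}
The function $\det(W^\top JW)$ is a quadratic form in each column of $W$. Averaging over a standard Gaussian column is therefore the same as summing over the standard basis vectors. So Lemma~\ref{lem:matrix}(iii), with $P=I$, gives
\[
\langle u,\Nt(J)Ju\rangle=\frac1{(\ell-1)!}\,\Ex\det\big([u,g_2,\dots,g_\ell]^\top J\,[u,g_2,\dots,g_\ell]\big),
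\]
where the $g_i$ are independent standard Gaussian vectors. Apply \eqref{eq:var} to $y_t(u)=\Psi(tu)$:
\[
\frac d{dt}\mathcal J(y_t)=\frac{c_\ell\,t^{\ell-1}}{(\ell-1)!}\,\Ex\det\big(G^\top\nabla\Psi(tG\omega)\,G\big).
\]
Here $\omega$ is the first basis vector of $\reals^\ell$. Replacing $G$ by $GO$ with $O$ orthogonal shows that the formula holds for every unit vector $\omega$.

Average over $\omega$ and integrate over $t\in[0,\tau]$. We have $\mathcal J(y_0)=0$, and the unit sphere has area $\ell\kappa_\ell$. Polar coordinates thus give
\[
\mathcal J(y_\tau)=\frac{c_\ell}{\ell!\,\kappa_\ell}\,\Ex\int_{|w|\le\tau}\det\nabla\Psi_G(w)\,dw,\qquad\Psi_G(w)=G^\top\Psi(Gw).
\]
The map $\Psi_G:\reals^\ell\to G^\top L$ is monotone. Hence $w\mapsto\Psi_G(w)+\varepsilon w$ is injective, and it sends $\{|w|\le\tau\}$ into the $\varepsilon\tau$-neighborhood of $G^\top L$. Changing variables and letting $\varepsilon\to0$ bounds the inner integral by $\vol_\ell(G^\top L)$. Now use~\eqref{eq:tsi}.
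\end{proof}

\begin{lemma}\label{lem:flow}
Let $h$ be smooth and convex, with each derivative of order at least one bounded. Then $\mathcal J(\Psi\circ\nabla h)\le V_\ell(L)$.
\end{lemma}

\begin{proof}
For $t\ge0$ let $v_t(u)=\nabla h(u)+tu$ and $y_t=\Psi\circ v_t$. Writing $J=\nabla\Psi(v_t(u))$, we have
\[
\nabla y_t=J\,(\nabla^2h+tI),\qquad\partial_ty_t=Ju.
\]
By \eqref{eq:var} and Lemma~\ref{lem:matrix}(iii), $\mathcal J(y_t)$ is nondecreasing. It remains to bound it for large $t$.

Choose $b$ with $|\nabla h|\le b$ and $\nabla^2h\preceq bI$. Let $t>0$ and $\tau^2=t^2+t$. We use three estimates.
\begin{itemize}
\item By Lemma~\ref{lem:matrix}(ii), $0\le E_\ell(\nabla y_t)\le(t+b)^\ell E_\ell(J)$.
\item The map $v_t$ is a diffeomorphism of $\reals^m$ with Jacobian at least $t^m$.
\item We have $|v_t(u)|^2\le(t|u|+b)^2\le\tau^2|u|^2+(1+t)b^2$, so $|u|^2\ge|v_t(u)|^2/\tau^2-b^2/t$.
\end{itemize}
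Substituting $v=v_t(u)$, we obtain
\begin{align*}
\mathcal J(y_t)&\le(t+b)^\ell\,t^{-m}e^{b^2/(2t)}\,\frac{c_\ell}{c_m}\int e^{-|v|^2/(2\tau^2)}E_\ell(\nabla\Psi(v))\,dv\\
&=(t+b)^\ell\,t^{-m}e^{b^2/(2t)}\,\tau^{m-\ell}\,\mathcal J(\Psi(\tau\,\cdot)).
\end{align*}
The prefactor tends to $1$ as $t\to\infty$, and Lemma~\ref{lem:base} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Fix $\delta>0$. Let $L'=L+\delta\mathbb B$, and let $U'$ be the open set $\Psi^{-1}(\operatorname{int}L')$. By Proposition~\ref{prop:known}(iii), $\Psi|_{U'}$ has a measurable monotone extension $\reals^m\to L'$. Let $\Psi_\varepsilon$ be its convolution with a smooth, even probability density supported in $\varepsilon\mathbb B$, obtained by rescaling a fixed one. Then $\Psi_\varepsilon$ is monotone, takes values in $L'$, and has bounded derivatives. Moreover $\nabla\Psi_\varepsilon\to\nabla\Psi$ locally uniformly on $U'$.

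For large $r$, let $h_r$ be the supremum of the affine minorants of $h$ with slope at most $r$ in norm. It is convex and $r$-Lipschitz. It agrees with $h$ near each point where $h$ is differentiable with $|\nabla h|<r$. Its mollification $h_{r,\varepsilon}$ satisfies the hypotheses of Lemma~\ref{lem:flow}, so
\[
\mathcal J(\Psi_\varepsilon\circ\nabla h_{r,\varepsilon})\le V_\ell(L').
\]
Wherever $h_r$ has a second-order Taylor expansion, the gradient and Hessian of $h_{r,\varepsilon}$ converge to those of $h_r$. The integrand on the left is nonnegative everywhere. Almost everywhere on $\mathcal A\cap\{|\nabla h|<r\}$, it converges to the integrand of the theorem. Apply Fatou's lemma, then let $r\to\infty$ and $\delta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}

The nearest-point map $\pi_K$ is the gradient of the convex function $w\mapsto\max_{x\in K}(\langle w,x\rangle-|x|^2/2)$. We may therefore apply Theorem~\ref{thm:gauss} with $\nabla h(u)=\pi_K(u/\varepsilon)$.

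For an $\ell$-face $F$, consider the points $u=\varepsilon x+w$, where $x$ lies in the relative interior of $F$ and $w$ in the relative interior of its normal cone $\operatorname{Nor}(F)$. These sets are open, and they are disjoint for distinct faces. On such a set $\nabla h(u)=x$ and $\nabla^2h(u)=WW^\top/\varepsilon$, where $W$ is an orthonormal basis matrix for $F$. Also $du=\varepsilon^\ell\,dx\,dw$ and $E_\ell(JWW^\top)=\det(J|_F)$. Discarding the rest of $\reals^m$, where the integrand is nonnegative, gives
\[
\sum_{\dim F=\ell}\ \int_{F\cap\Psi^{-1}(L)}\det(\nabla\Psi(x)|_F)\int_{\operatorname{Nor}(F)}\frac{e^{-|\varepsilon x+w|^2/2}}{c_{m-\ell}}\,dw\,dx\le V_\ell(L).
\]
The inner integral tends to $\gamma_F$ as $\varepsilon\to0$. Fatou's lemma completes the proof.\qed

\section{The comparison theorems}\label{app:comp}

\begin{proof}[Proof of Theorem~\ref{thm:firm}]
We may assume $\dim K\ge\ell$. For each $x\in K$ choose a point of $L$ that $\varphi$ maps to $x$, and write it as $x+A(x)$. Firm nonexpansiveness says exactly that $A$ is monotone. Translate $K$ and $L$ together so that $0\in K$, and project $A$ and $L$ orthogonally onto the span of $K$. This preserves monotonicity and does not increase $V_\ell(L)$. So we may assume that $K$ has interior points.

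Let $K_0$ be a polytope in the interior of $K$. The map $A$ is bounded and measurable. On a neighborhood of $K_0$, define $\Psi$ by convolving $x\mapsto x+A(x)$ with an even mollifier of small support. Then $\Psi$ is smooth, its values lie in $L$, and $x\mapsto\Psi(x)-x$ is monotone. Lemma~\ref{lem:matrix}(i) gives $\det(\nabla\Psi|_F)\ge1$. By Theorem~\ref{thm:poly} and \eqref{eq:faces}, $V_\ell(K_0)\le V_\ell(L)$. Let $K_0\to K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
If $J\succ0$, eigenvalue interlacing shows that $\det(J|_F)$ is at least the product of the $\ell$ smallest eigenvalues of $J$. This product is at least $1/E_\ell(J^{-1})$. Apply Theorem~\ref{thm:poly} and \eqref{eq:faces} to $\Psi=\nabla\Phi$ on polytopes contained in $K$ and converging to it.
\end{proof}

\section{The information inequality}\label{app:info}

We use repeatedly that $(Q,\zeta)\mapsto E_\ell(Q^{-1})e^{-\zeta}$ is jointly convex and nonincreasing in both arguments. This follows from Proposition~\ref{prop:known}(i).

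\begin{proof}[Proof of Theorem~\ref{thm:info}]
Suppose first that the density $f$ is smooth and positive. Since the bound increases with $q$, we may take $q=\mu(L)$. Let $Z\sim\mathcal N(0,R)$, and choose a convex $h$ with $X=\nabla h(Z)\sim\mu$. Put
\[
Q=\nabla^2h^*(X)=(\nabla^2h(Z))^{-1}.
\]
Let $\zeta$ be the logarithm of the density of $\mathcal N(0,R)$ with respect to $\mathcal N(0,I)$, evaluated at $Z$. Theorem~\ref{thm:gauss}, with $\Psi$ the identity, and Jensen's inequality give
\begin{equation}\label{eq:jensen}
V_\ell(L)\ge c_\ell\,\Ex\big[\mathbf 1_{X\in L}\,E_\ell(Q^{-1})e^{-\zeta}\big]\ge c_\ell\,q\,e^{-\Ex[\zeta\mid X\in L]}\,E_\ell\big(\Ex[Q\mid X\in L]^{-1}\big).
\end{equation}
We bound the two conditional expectations; this will also show that they are finite.

Writing $Z=R^{1/2}g$, we have $\zeta=\frac12g^\top(R-I)g-\frac12\log\det R$. So $\zeta$ has mean $D(R)$ and variance $\frac12\|R-I\|_F^2$. Cauchy--Schwarz, applied to the covariance of $\zeta$ and $\mathbf 1_{X\in L}$, yields
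\begin{equation}\label{eq:zeta}
\Ex[\zeta\mid X\in L]\le D(R)+\|R-I\|_F\sqrt{\tfrac{1-q}{2q}}.
\end{equation}

Next put $\Gamma=-\Ex[\rho(X)Z^\top]$. Let $\chi_r=\chi(\cdot/r)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to $1$ near the origin. The distributional Hessian of $h^*$ is a symmetric matrix-valued measure that dominates $\nabla^2h^*\,dx$. Therefore
\[
-\int\nabla(f\chi_r)\,(\nabla h^*)^\top dx
\]
is symmetric and dominates $\Ex[\chi_r(X)Q]$. It converges to $\Gamma$ as $r\to\infty$, because $\rho(X)$ and $Z=\nabla h^*(X)$ are square integrable and $|\nabla\chi_r|=O(1/r)$. Hence $\Gamma$ is symmetric and $\Ex Q\preceq\Gamma$.

The second moment matrix of $(-\rho(X),Z)$ is $\left(\begin{smallmatrix}\Fi&\Gamma\\ \Gamma&R\end{smallmatrix}\right)$. By Proposition~\ref{prop:known}(ii), $\Gamma\preceq\Fi\gm R$, and so
\[
\Ex[Q\mid X\in L]\preceq(\Fi\gm R)/q.
\]
With \eqref{eq:jensen} and \eqref{eq:zeta}, this proves $V_\ell(L)\ge q^\ell\beta_R(q,\Fi)$.

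If $\mu$ is Gaussian, take $X=\Ex X+(\Fi\gm R)^{-1}Z$. This has covariance $\Fi^{-1}$ by Proposition~\ref{prop:known}(ii). Now $Q=\Fi\gm R$ is constant, so the factor $q^\ell$ does not arise.

For general $\mu$, let $\mu_\varepsilon=\mu*\mathcal N(0,\varepsilon I)$. Its density is smooth and positive. Its score is a conditional expectation of the score of $\mu$, so its Fisher information is at most $\Fi$. For $\delta>0$ we have $\liminf_{\varepsilon\to0}\mu_\varepsilon(L+\delta\mathbb B)\ge q$. Apply the smooth case to $L+\delta\mathbb B$, and let $\varepsilon\to0$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vt}]
Let $q_Y=\Pr[\theta\in\mathcal C(Y)\mid Y]$. We may assume $\Ex q_Y=q$. Define a reweighted expectation by $\tilde\Ex[\,\cdot\,]=\Ex[q_Y\,\cdot\,]/q$. Applying Theorem~\ref{thm:info} to each posterior with $q_Y>0$ gives
\[
\Ex V_\ell(\mathcal C(Y))\ge c_\ell\,q\,e^{-D(R)}\,\tilde\Ex\Big[e^{-\|R-I\|_F\sqrt{(1-q_Y)/(2q_Y)}}\,E_\ell\Big(\big((\Fi_Y\gm R)/q_Y\big)^{-1}\Big)\Big].
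\]
Concavity of $t\mapsto\sqrt{t(1-t)}$ and of the geometric mean gives
\[
\tilde\Ex\sqrt{\frac{1-q_Y}{q_Y}}=\frac{\Ex\sqrt{q_Y(1-q_Y)}}q\le\sqrt{\frac{1-q}q},\qquad
\tilde\Ex\,\frac{\Fi_Y\gm R}{q_Y}\preceq\frac{\bar\Fi\gm R}q.
\]
Jensen's inequality under $\tilde\Ex$ completes the proof.
\end{proof}

If every posterior is Gaussian, the same argument applies without dividing $\Fi_Y\gm R$ by $q_Y$. It shows that
\begin{equation}\label{eq:gausspost}
\Ex V_\ell(\mathcal C(Y))\ge\beta_R\big(q,\tilde\Ex\,\Fi_Y\big)\qquad\text{for every }R\succ0.
\end{equation}

\section{The minimax theorem}\label{app:minimax}

Fix $\Sigma\succ0$, work in its eigenbasis, and let $\lambda,p_i$ solve \eqref{eq:water}.

\begin{lemma}\label{lem:lower}
For $R=\Diag(1-p_i)$ we have $\beta_R(q,\Sigma^{-1})\ge\alpha_-c_\ell\,\Omega_\ell(\Sigma)$. Moreover, Theorem~\ref{thm:minimax}(iii) holds.
\end{lemma}

\begin{proof}
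By \eqref{eq:water},
\[
(\Sigma^{-1}\gm R)^{-1}=\Diag\Big(\frac{\sigma_i}{\sqrt{1-p_i}}\Big)=\Diag\Big(\frac{p_i}{\lambda(1-p_i)}\Big),\qquad e^{-D(R)}=e^{\ell/2}\prod_i\sqrt{1-p_i}.
\]
Let $\xi$ be a sum of independent Bernoulli variables with means $p_i$. Expanding $E_\ell$ gives
\begin{equation}\label{eq:pb}
e^{-D(R)}E_\ell\big((\Sigma^{-1}\gm R)^{-1}\big)=\Omega_\ell(\Sigma)\Pr[\xi=\ell].
\end{equation}
When the mean of such a sum is an integer, it is also its mode~\cite{Darroch}. Here the mean is $\ell$ and the variance is at most $\ell$. By Chebyshev's inequality, $|\xi-\ell|<2\sqrt\ell$ with probability at least $3/4$. This range contains at most $5\sqrt\ell$ integers, so $\Pr[\xi=\ell]\ge1/(7\sqrt\ell)$. Since $\|R-I\|_F^2=\sum p_i^2\le\ell$, the first claim follows.

The left side of \eqref{eq:pb} equals
\[
e^{\ell/2}\sum_{|T|=\ell}\ \prod_{i\in T}\sigma_i\prod_{i\notin T}\sqrt{1-p_i}\ \le\ e^{\ell/2}e_\ell(\sigma),
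\]
which gives the upper bound in (iii). For the lower bound, note that $\sqrt{1-p}+p\le1+p/2\le e^{p/2}$. Hence
\[
\lambda^\ell e_\ell(\sigma)\le\prod_i(1+\lambda\sigma_i)=\prod_i\frac{\sqrt{1-p_i}+p_i}{\sqrt{1-p_i}}\le\lambda^\ell\,\Omega_\ell(\Sigma).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
We have $V_\ell(\mathcal E(\Sigma))\le\alpha_+c_\ell\,\Omega_\ell(\Sigma)$. Every centered Gaussian vector with covariance at most $\Sigma$ lies in $\mathcal E(\Sigma)$ with probability at least $q$.
\end{lemma}

\begin{proof}
For such a vector, the quadratic form that defines $\mathcal E(\Sigma)$ has mean at most $\sum p_i=\ell$ and variance at most $2\sum p_i^2\le2\ell$. Cantelli's inequality gives the coverage.

Put $b_i=(1-p_i)/p_i$ and $t=\ell+\sqrt{2\ell q/(1-q)}$. By \eqref{eq:water}, $\lambda\mathcal E(\Sigma)=\{x:\sum b_ix_i^2\le t\}$. For $x$ in this set and any $y$,
\[
|y-x|^2\ge\sum_i\big[(y_i-x_i)^2+b_ix_i^2\big]-t\ge\sum_i(1-p_i)y_i^2-t.
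\]
Keeping one term on the left of \eqref{eq:wills}, we get
\[
\lambda^\ell\,V_\ell(\mathcal E(\Sigma))/c_\ell\le e^{t/2}\prod_i(1-p_i)^{-1/2}=\alpha_+\lambda^\ell\,\Omega_\ell(\Sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Part (iii) is contained in Lemma~\ref{lem:lower}. The upper bound in (i) follows from Lemma~\ref{lem:upper}, because $\theta-\hat\theta\sim\mathcal N(0,M_S^{-1})$.

For the lower bounds, fix $\varepsilon>0$ and give $\theta$ the prior $\mathcal N(0,(\varepsilon M_0)^{-1})$, with $M_0\succ0$ chosen below. Let $Y$ record the experiments, the responses and any randomization. Let $M_Y$ be the information matrix of the experiments performed. The selection probabilities depend only on past data, so the posterior is Gaussian with precision $\varepsilon M_0+M_Y$. Averaged over the prior, the coverage is at least $q$, and $\Ex V_\ell(\mathcal C)$ is at most the risk. By \eqref{eq:gausspost} and Lemma~\ref{lem:lower}, the risk is therefore at least
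\[
\alpha_-c_\ell\,\Omega_\ell\big((\varepsilon M_0+\tilde\Ex M_Y)^{-1}\big).
\]
For (i), take $M_0=M_S$, so that $\varepsilon M_0+\tilde\Ex M_Y=(1+\varepsilon)M_S$. For (ii), let $M_0$ be the matrix of the uniform fractional design. Then $\varepsilon M_0+\tilde\Ex M_Y=(1+\varepsilon)M(z)$ for some fractional design $z$. In both cases, use $\Omega_\ell(t\Sigma)=t^{\ell/2}\Omega_\ell(\Sigma)$ and let $\varepsilon\to0$.
\end{proof}

\section{The dual objective}\label{app:dual}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
The function $\log e_\ell(t)+\sum_i\eta_i/t_i$ is strictly convex and coercive in the variables $\log t_i$, and \eqref{eq:aH} is its stationarity condition. So \eqref{eq:aH} has a unique positive solution $t$. Euler's identity gives $\sum\eta_i/t_i=\ell$. It follows that $t$ minimizes $e_\ell$ over all positive vectors that satisfy this constraint.

Put $\sigma_i=\sqrt{\eta_i}$. By Cauchy--Schwarz and the bound $e_\ell(w)\le(\sum w_i)^\ell/\ell!$ for $w\ge0$,
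\[
e_\ell(\sigma)^2\le e_\ell(t)\,e_\ell\big((\eta_i/t_i)_i\big)\le e_\ell(t)\,\ell^\ell/\ell!.
\]
For the reverse bound, draw an $\ell$-subset $T$ with probability $\prod_{i\in T}\sigma_i/e_\ell(\sigma)$, and let $r_i$ be the probability that it contains $i$. Then $\sum r_i=\ell$. This law is strongly Rayleigh and hence negatively associated~\cite{BBL}. In particular, $\prod_{i\in T}\sigma_i/e_\ell(\sigma)\le\prod_{i\in T}r_i$ for every $T$. The vector $(\eta_i/r_i)_i$ satisfies the constraint, so
\[
e_\ell(t)\le\sum_{|T|=\ell}\ \prod_{i\in T}\frac{\sigma_i^2}{r_i}\le e_\ell(\sigma)^2.
\]
This proves \eqref{eq:dual1}. The upper bound is an equality when $m=\ell$. For $H=I$ we have $a(H)=(m/\ell)I$, and the ratio $E_\ell(a(H))/E_\ell(H^{1/2})^2=(m/\ell)^\ell/\binom m\ell$ tends to $\ell!/\ell^\ell$ as $m\to\infty$.

The Gaussian case of Theorem~\ref{thm:info}, with $R=I$, gives $\nu_\ell(H)\ge\frac12c_\ell E_\ell(H^{1/2})$. Together with \eqref{eq:dual1}, this is the lower bound in \eqref{eq:dual2}.

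Finally, $\tr(a(H)^{-1}H)=\ell$. By Markov's inequality, $L=\sqrt{2\ell}\,a(H)^{1/2}\mathbb B$ has $\mathcal N(0,H)$-measure at least $\frac12$. Cauchy--Binet gives $\Ex\det(G^\top a(H)G)=\ell!\,E_\ell(a(H))$. Hence, by \eqref{eq:tsi} and Jensen's inequality,
\[
V_\ell(L)=\frac{c_\ell(2\ell)^{\ell/2}}{\ell!}\,\Ex\sqrt{\det(G^\top a(H)G)}\le c_\ell\,\frac{(2\ell)^{\ell/2}}{\sqrt{\ell!}}\,E_\ell(a(H))^{1/2}.
\]
The upper bound in \eqref{eq:dual2} follows from $\ell!\ge(\ell/e)^\ell$.
\end{proof}

\end{document}
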